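# Distributed Hypothesis Testing over a Noisy Channel: The Exponent Guaranteed by Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a binary hypothesis test on the joint distribution of two finite memoryless sources, one of which reaches the decision maker through a noisy channel. We ask which Stein exponent is guaranteed by the capacity of the channel alone. For every test whose exponent without communication is finite, we determine the infimum of the exponent over all discrete memoryless channels of a given capacity. It is a single-letter quantize-and-bin expression, and one sequence of symmetric channels with growing alphabets approaches it for all these tests. Along this sequence we also find the limiting trade-off between the two error-exponents. The same converse method gives the exact single-letter Stein exponent of every such test over the noncoherent Rayleigh fading channel with an energy constraint and unlimited bandwidth. Finally, for strictly positive, nondegenerate hypotheses, we show that capacity determines the exponent if and only if no description of the source makes the test easier than testing against independence. This criterion is multi-letter in general, and explicit when the decision maker's source is binary.

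## I. Introduction

In distributed hypothesis testing (DHT) over a noisy channel, an observer encodes a sequence $\mathbf U$ into a channel input. A decision maker uses the channel output and its own sequence $\mathbf V$ to decide between two joint distributions of $(\mathbf U,\mathbf V)$. The Stein exponent is the best exponent of the type II error probability when the type I error probability vanishes.

Sreekumar and Gündüz [1] study two opposite instances of this problem. For testing against independence (TAI), the Stein exponent depends on the channel only through its capacity. For testing against dependence (TAD), their separation-based bound is at most the zero-rate expurgated exponent of the channel, which can be arbitrarily small at a fixed capacity. This contrast raises two questions. How bad can a channel of a given capacity be for a given test? And for which tests are all such channels equally good? Answering them requires outer bounds, which [1] leaves for future work.

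### A. Background

Over a noiseless link, Ahlswede and Csiszár [2] solved TAI. Han [3] improved their lower bound for general tests, and Shimokawa, Han and Amari [4] added binning. Han and Kobayashi [5] initiated the study of the trade-off between the two exponents. Rahman and Wagner [6] solved testing against conditional independence and gave a general upper bound, which Wen and Gohari [7] improved.

Recently, Wu and Watanabe [8] solved TAD over a noiseless link. Their Theorem 5, which they credit to concurrent work (their reference [7]), bounds the exponent of any test by Han's exponent under a Wyner–Ziv rate constraint. That single-letterization is one of the two ingredients of our converse. The noiseless problem has no general solution, and the bound of [4] is not always tight [9].

Over a discrete memoryless channel (DMC), inner bounds appear in [1], [10]–[12]. The exponent is known for testing against conditional independence [10] and for a generalization of it [11, Theorem 2], and in both cases it is a function of capacity. Salehkalaibar and Wigger [11] note that their inner bounds suggest that, for other tests, more than capacity matters. Bounhar, Sarkiss and Wigger [13] obtain exact exponents when the channel resources grow sublinearly in the number of samples.

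### B. Contributions

Throughout, the source alphabets are finite and the Stein exponent without communication is finite.

1. We give an outer bound on the error-exponents trade-off of any test over a DMC (Theorem 1).
2. We determine the infimum of the Stein exponent over all DMCs of capacity $C$, for every test (Theorem 2). It equals a known achievable exponent, so the new part is the converse. We also find the limiting trade-off along the extremal channels.
3. We determine the Stein exponent of every test over the energy-limited noncoherent Rayleigh fading channel with unlimited bandwidth (Theorem 3). To our knowledge, no channel of positive capacity was previously known to admit a single-letter formula for all tests.
4. Among strictly positive, nondegenerate tests, we characterize those whose exponent is determined by capacity (Theorem 4). We give single-letter necessary and sufficient conditions that coincide when $V$ is binary.

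The converse rests on one observation. Consider the divergence available to the decision maker, and add to it the information that the channel delivers about $\mathbf U$ given $\mathbf V$. This sum is bounded by a source term plus a constant of the channel, and the constant can be arbitrarily close to capacity. We do not determine the exponent of a general test over a fixed DMC.

### C. Organization

Section II sets up the problem, Section III states the results, and Section IV proves them. Section V concludes. Two auxiliary results are proved in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural, and bold letters denote sequences. We write $h_{\rm b}$ and $d_{\rm b}$ for the binary entropy and divergence. For a channel $\Gamma$, the output law for input $x$ is $\Gamma_x$ and the capacity is $C(\Gamma)$. A sequence is $\tau$-typical for a distribution $P$ if its type differs from $P(a)$ by at most $\tau P(a)$ at every symbol $a$. We use standard facts about types and typicality from [14], [15].

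### B. Problem Formulation

The pair $(\mathbf U,\mathbf V)$ has law $P_{UV}^{\otimes n}$ under $H_0$ and $Q_{UV}^{\otimes n}$ under $H_1$, on finite alphabets $\mathcal U$ and $\mathcal V$. We call $(P,Q)$ a *test*. We assume that
$$D_V:=D(P_V\|Q_V)<\infty,$$
since otherwise the Stein exponent is infinite without any communication.

A possibly stochastic encoder maps $\mathbf U$ to the input $\mathbf X$ of $n$ uses of a DMC $\Gamma$. The decision maker observes $\mathbf V$ and the output $\mathbf Y$. The type I and type II error probabilities are $\alpha_n$ and $\beta_n$.

**Definition 1.** A pair $(\kappa_\alpha,\kappa_\beta)$ is achievable if some sequence of codes has $\liminf-\frac1n\log\alpha_n\ge\kappa_\alpha$ and $\liminf-\frac1n\log\beta_n\ge\kappa_\beta$. For $\kappa_\alpha>0$, let $\kappa(\kappa_\alpha;\Gamma)$ be the supremum of $\kappa_\beta$ such that $(\kappa_\alpha,\kappa_\beta)$ is in the closure of the achievable pairs. The Stein exponent $\kappa_{\rm se}(\Gamma)$ is the supremum of $\liminf-\frac1n\log\beta_n$ over sequences of codes with $\alpha_n\to0$.

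**Definition 2.** A test is *regular* if $P_{UV}$ and $Q_{UV}$ are strictly positive and no two rows of the matrix $\big(P_{UV}(u,v)/Q_{UV}(u,v)\big)_{u,v}$ are proportional.

This is the nondegeneracy condition of [7]. It is used only where stated.

## III. Main Results

For a channel $P_{W|U}$ with finite output alphabet, put $P_{UVW}=P_{UV}P_{W|U}$. Han's exponent [3] is
$$E_{\rm H}(W):=\min\big\{D(\pi_{UVW}\|Q_{UV}P_{W|U}):\ \pi_{UW}=P_{UW},\ \pi_{VW}=P_{VW}\big\}.$$
For constant $W$ it reduces to
$$E_0:=\min\{D(\pi_{UV}\|Q_{UV}):\ \pi_U=P_U,\ \pi_V=P_V\}\ \ge D_V .$$
Our formulas are values of the function
$$\Phi(c):=\sup_{P_{W|U}}\ \min\big\{E_{\rm H}(W),\ c-I_P(U;W|V)\big\},\qquad c\ge0. \tag{1}$$
It is nondecreasing and 1-Lipschitz, and $\Phi(c)\le\min\{c,D(P_{UV}\|Q_{UV})\}$. It suffices to take $|\mathcal W|\le|\mathcal U|+2$ in (1), and the supremum is attained if $P_{UV}\ll Q_{UV}$. If $P_{UV}\not\ll Q_{UV}$, then $\Phi(c)=c$. Appendix A verifies these last facts.

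### A. Bounds for a Given Channel

For DMCs $\hat\Gamma$ and $\Gamma$ on the same alphabets, let
$$d(\hat\Gamma,\Gamma):=\max_x D(\hat\Gamma_x\|\Gamma_x),\qquad c(\hat\Gamma,\Gamma):=\max_{x,x'}D(\hat\Gamma_x\|\Gamma_{x'}).$$
The quantity $C_1(\Gamma):=c(\Gamma,\Gamma)$ is Burnashev's constant [16]. An upper bound below is void if its argument is infinite.

**Theorem 1 (Inner and outer bounds).** *For every test and every DMC $\Gamma$,*
$$\Phi\big(D_V+C(\Gamma)\big)\le\lim_{\kappa_\alpha\downarrow0}\kappa(\kappa_\alpha;\Gamma)\le\kappa_{\rm se}(\Gamma)\le\Phi\big(D_V+C_1(\Gamma)\big). \tag{2}$$
*Moreover, if $D(\hat P_{UV}\|P_{UV})+d(\hat\Gamma,\Gamma)<\kappa_\alpha$, then*
$$\kappa(\kappa_\alpha;\Gamma)\le d(\hat\Gamma,\Gamma)+\hat\Phi\big(D(\hat P_V\|Q_V)+c(\hat\Gamma,\Gamma)\big), \tag{3}$$
*where $\hat\Phi$ is the function (1) for the test $(\hat P,Q)$.*

**Remark 1.** The lower bound on $\kappa_{\rm se}$ in (2) is not new. It follows from [11, Theorem 1] by dropping nonnegative terms, and goes back to [4] for noiseless links. We include a short proof because we need control of the type I exponent.

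### B. The Worst Channel of a Given Capacity

Fix $C>0$. For an integer $m>e^C$, let $\Gamma^{(m)}$ be the $m$-ary channel that passes its input with probability $\delta_m$ and otherwise outputs a uniform symbol:
$$\Gamma^{(m)}(y|x)=\delta_m\mathbb 1\{y=x\}+(1-\delta_m)/m .$$
Here $\delta_m\in(0,1)$ is chosen so that the capacity equals $C$. All transition probabilities are positive, so these channels satisfy the assumption made in [1].

**Theorem 2 (Worst channel).** *The following hold for every test and every $C>0$. The infima are over all DMCs of capacity $C$.*

*(i) The Stein exponent satisfies*
$$\inf_\Gamma\kappa_{\rm se}(\Gamma)=\lim_{m\to\infty}\kappa_{\rm se}(\Gamma^{(m)})=\Phi(D_V+C).$$

*(ii) Let $a\in(0,1)$, and let $\lambda\in(0,1)$ solve $1-\lambda+\lambda\log\lambda=a$. Then*
$$\lim_{m\to\infty}\kappa(a\delta_m;\Gamma^{(m)})=\Phi(D_V+\lambda C).$$

*(iii) For fixed $\kappa_\alpha>0$,*
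$$\inf_\Gamma\kappa(\kappa_\alpha;\Gamma)=\lim_{m\to\infty}\kappa(\kappa_\alpha;\Gamma^{(m)})=\min_{\hat P_V:\,D(\hat P_V\|P_V)\le\kappa_\alpha}D(\hat P_V\|Q_V).$$

Part (i) gives the quantize-and-bin expression an exact operational meaning, although it can be beaten on a noiseless link. Part (iii) says that at a fixed positive type I exponent, capacity guarantees nothing beyond what $\mathbf V$ provides. Part (ii) describes the transition between these regimes.

**Corollary 1 (Critical capacity).** *For a regular test, every DMC of capacity $C>0$ attains the centralized exponent $D(P_{UV}\|Q_{UV})$ if and only if*
$$C\ \ge\ C^\star:=\mathbb E_P\big[-\log Q_{U|V}(U|V)\big].$$

**Example 1.** Consider the TAD example of [1]. Here $P_{UV}$ is uniform on $\{0,1\}^2$, and $Q_{UV}$ has diagonal entries $q\in[0,1/4)$ and off-diagonal entries $1/2-q$.

The Bhattacharyya coefficients of $\Gamma^{(m)}$ are at least $1-\delta_m$, and we show below that $\delta_m\to0$. Hence the expurgated exponent of $\Gamma^{(m)}$ tends to zero, and so does the separation-based bound of [1, Corollary 2]. The true exponent does not.

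- For $q=0$, it tends to $\Phi(C)=C$.
- For $q>0$, it tends to $\Phi(C)>0$, and the centralized exponent is guaranteed exactly when $C\ge-\frac12\log\big(2q(1-2q)\big)$. At $q=0.05$ this threshold is $1.204$ nats, whereas a noiseless binary channel attains the centralized exponent with $0.693$ nats.

### C. The Wideband Fading Channel

Theorem 2 concerns a limit of channels. We next solve the problem for one fixed channel. Let
$$Y_j=G_jX_j+N_j,$$
where $G_j$ and $N_j$ are independent $\mathcal{CN}(0,1)$ variables known to neither terminal. A code for $n$ samples may use the channel any finite number of times, but must satisfy $\sum_j|X_j|^2\le nC$ for every source sequence. The capacity is then $C$ nats per sample [17]. Put
$$\gamma:=\max_{a>0}\ \frac1a\Big(\log(1+a)-\frac a{1+a}\Big)\approx0.2162 .$$

**Theorem 3 (Fading channel).** *For every test and every $C>0$, the Stein exponent over this channel is*
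$$\Phi\big(C+\min\{E_0,\ D_V+\gamma C\}\big).$$

If the hypotheses have the same marginals, then $E_0=D_V=0$, and this channel attains the infimum in Theorem 2(i). In general, the term $\gamma C$ comes from a specially protected message announcing that $\mathbf U$ is atypical. This is the unequal error protection of [18], used for DHT in [1], [10], [11]. Theorem 3 shows that it is exactly optimal on this channel.

### D. Tests for Which Capacity Determines the Exponent

We say that *capacity determines the exponent* of a test if, for every $C>0$, all DMCs of capacity $C$ have the same Stein exponent. By Theorem 2, the common value is then $\Phi(D_V+C)$.

Consider the following condition: for every $k$ and every channel from $U^k$ to a finite variable $M$,
$$D\big(P_{M|V^k}\big\|Q_{M|V^k}\big|P_V^{\otimes k}\big)\le I_P(M;V^k). \tag{4}$$
For TAI, (4) is an equality. So the condition says that no description of the source makes the test easier than TAI.

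**Theorem 4 (Characterization).**

*(i) If (4) holds, then capacity determines the exponent. For regular tests, the converse is also true.*

*(ii) Condition (4) holds if there is a finite $Z$, with $U-V-Z$ a Markov chain under $P$, such that*
$$Q_{U|V}(u|v)=\sum_zP_{Z|V}(z|v)P_{U|Z}(u|z)\quad\text{whenever }P_V(v)>0 .$$

*(iii) For a regular test, (4) implies that the matrix*
$$G(u,u'):=\sum_vP_V(v)\big(P_{U|V}(u|v)-Q_{U|V}(u|v)\big)Q_{U|V}(u'|v)$$
*is symmetric and positive semidefinite.*

Taking $Z$ to be a function of $V$ in (ii) covers the class solved in [11, Theorem 2]. The use of an auxiliary $Z$ follows [6]. For binary $V$, conditions (ii) and (iii) meet.

**Corollary 2 (Binary $V$).** *For a regular test with $|\mathcal V|=2$, capacity determines the exponent if and only if*
$$Q_{U|V}=t\,P_{U|V}+(1-t)P_U\quad\text{for some }t\in[0,1].$$

## IV. Proofs

### A. Three Lemmas

The first lemma collects standard properties of Han's quantizer, and is proved in Appendix B. An exponent of the form $\infty-\eta$ is read as $1/\eta$.

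**Lemma 1.** *Fix $P_{W|U}$ and $\eta>0$. For every sufficiently small $\tau>0$ there is $\nu>0$ such that the following holds for all large $n$. There are words $\mathbf w(1),\dots,\mathbf w(N)$ with $N\le e^{n(I_P(U;W)+\eta)}$, an index $J=J(\mathbf U)\in\{0,\dots,N\}$, and lists $\mathcal L(\mathbf v)\subseteq\{1,\dots,N\}$, such that:*

*(a) Under $H_0$, with probability at least $1-e^{-n\nu}$, we have $J\in\mathcal L(\mathbf V)$ and $(\mathbf U,\mathbf V,\mathbf w(J))$ is $\tau$-typical for $P_{UVW}$.*

*(b) $|\mathcal L(\mathbf v)|\le e^{n(I_P(U;W|V)+\eta)}$ for all $\mathbf v$.*

*(c) Under $H_1$, $\Pr\{J\in\mathcal L(\mathbf V)\}\le e^{-n(E_{\rm H}(W)-\eta)}$.*

*(d) Under $H_1$, $\Pr\{\mathcal L(\mathbf V)\ne\emptyset\}\le e^{-n(D_V-\eta)}$ and $\Pr\{J\ne0,\ \mathcal L(\mathbf V)\ne\emptyset\}\le e^{-n(E_0-\eta)}$.*

For the converse, fix an encoder. Let $\mathbb P$ be the joint law with source $P_{UV}^{\otimes n}$ and channel $\hat\Gamma$. Let $\mathbb Q$ be the joint law with source $Q_{UV}^{\otimes n}$ and channel $\Gamma$. The channels are DMCs, or both are the fading channel. Write
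$$\mathsf D_n:=D(\mathbb P_{\mathbf{VY}}\|\mathbb Q_{\mathbf{VY}}),\qquad \mathsf I_n:=I_{\mathbb P}(\mathbf U;\mathbf Y|\mathbf V).$$
If the decision maker rejects $H_0$ with probability $\hat\alpha_n$ under $\mathbb P$, data processing gives
$$(1-\hat\alpha_n)\log(1/\beta_n)\le\mathsf D_n+\log2. \tag{5}$$

The next lemma is the channel side of the converse. Its convexity step resembles the one used to bound the lautum information of a channel [19].

**Lemma 2.** *Let $\pi_{UV}$ satisfy $\pi_V=P_V$. Given $\mathbf V$, and independently of $(\mathbf U,\mathbf X,\mathbf Y)$, draw $\mathbf U'$ from $\pi_{U|V}^{\otimes n}(\cdot|\mathbf V)$ and encode it into $\mathbf X'$. Then*
$$\mathsf D_n+\mathsf I_n\le nD(\pi_{UV}\|Q_{UV})+\sum_j\mathbb E\,D(\hat\Gamma_{X_j}\|\Gamma_{X'_j}).$$

*Proof.* Assume that the right side is finite. We use the symbols for laws also for their mass functions or densities. Restricting the sum over source sequences to the support of $\pi$ gives
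$$\mathbb Q(\mathbf v,\mathbf y)\ge\mathbb E\left[\frac{Q_{UV}^{\otimes n}(\mathbf U',\mathbf v)}{\pi_{U|V}^{\otimes n}(\mathbf U'|\mathbf v)}\,\Gamma(\mathbf y|\mathbf X')\ \middle|\ \mathbf V=\mathbf v\right].$$
Take logarithms, apply Jensen's inequality, and average over $\mathbb P_{\mathbf{VY}}$. Since $\pi_V=P_V$, we get
$$\begin{aligned}
\mathsf D_n&\le nD(\pi_{UV}\|Q_{UV})+\mathbb E\log\frac{\mathbb P(\mathbf Y|\mathbf V)}{\Gamma(\mathbf Y|\mathbf X')}\\
&=nD(\pi_{UV}\|Q_{UV})+\mathbb E\log\frac{\hat\Gamma(\mathbf Y|\mathbf X)}{\Gamma(\mathbf Y|\mathbf X')}-I_{\mathbb P}(\mathbf X;\mathbf Y|\mathbf V).
\end{aligned}$$
Given $(\mathbf X,\mathbf X')$, the output has law $\hat\Gamma(\cdot|\mathbf X)$, so the middle term is the stated sum. Finally, $\mathsf I_n\le I_{\mathbb P}(\mathbf X;\mathbf Y|\mathbf V)$. ∎

The source side is the single-letterization behind [8, Theorem 5], which is related to the telescoping in [7]. We need it with different channels under the two laws, so we give a proof.

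**Lemma 3.** *If $\mathsf D_n+\mathsf I_n\le nc$, then*
$$\mathsf D_n\le n\Phi(c)+\Delta_n,\qquad\text{where }\Delta_n:=D\big(\mathbb P_{\mathbf Y|\mathbf U}\big\|\mathbb Q_{\mathbf Y|\mathbf U}\big|P_U^{\otimes n}\big).$$

*Proof.* Quantizing $\mathbf Y$ cannot increase $\mathsf D_n$, $\mathsf I_n$ or $\Delta_n$, and $\mathsf D_n$ is the supremum of its values over finite quantizations. We may therefore take $\mathbf Y$ to be finite.

Define $Q_{V|U}(\cdot|u)$ arbitrarily when $Q_U(u)=0$. For a distribution $\mu$ on $\mathcal U$, let $\mu P$ be its image under $P_{V|U}$, and put
$$e(\mu):=\min\{D(\pi_{V|U}\|Q_{V|U}|\mu):\ \pi_U=\mu,\ \pi_V=\mu P\}.$$
The minimization defining $E_{\rm H}(W)$ splits over the values of $W$, so
$$E_{\rm H}(W)=D(P_U\|Q_U)+\sum_wP_W(w)\,e(P_{U|W=w}). \tag{6}$$
Apply the variational formula for divergence to each $\pi_{V|U=u}$. For every real function $b$ on $\mathcal V$, this gives
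$$\sum_v(\mu P)(v)\,b(v)-\sum_u\mu(u)\log\sum_vQ_{V|U}(v|u)e^{b(v)}\le e(\mu). \tag{7}$$

Fix a real function $b_n(\mathbf y,\mathbf v)$. For $i=n,\dots,1$, define
$$b_{i-1}(\mathbf y,v^{i-1},u_i^n):=\log\sum_{v_i}Q_{V|U}(v_i|u_i)\,e^{b_i(\mathbf y,v^i,u_{i+1}^n)} .$$
Let $W_i:=(\mathbf Y,V^{i-1},U_{i+1}^n)$. Under $\mathbb P$, the chain $W_i-U_i-V_i$ is Markov. Also, $b_i$ is a function of $(W_i,V_i)$ and $b_{i-1}$ is a function of $(W_i,U_i)$. Applying (7) conditionally on $W_i$ and summing over $i$ gives
$$\mathbb E_{\mathbb P}b_n-\mathbb E_{\mathbb P}b_0\le\sum_i\mathbb E\,e(\mathbb P_{U_i|W_i}).$$
By construction, $\mathbb E_{\mathbb Q}e^{b_0}=\mathbb E_{\mathbb Q}e^{b_n}$. The variational formula for the pair $(\mathbf U,\mathbf Y)$ thus gives
$$\mathbb E_{\mathbb P}b_0\le nD(P_U\|Q_U)+\Delta_n+\log\mathbb E_{\mathbb Q}e^{b_n}.$$
Let $T$ be an independent uniform index, and take $(U,V,W)=(U_T,V_T,(T,W_T))$. Add the last two displays, use (6), and take the supremum over $b_n$. The result is
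$$\mathsf D_n\le nE_{\rm H}(W)+\Delta_n .$$

Since the source is memoryless,
$$\mathsf I_n=\sum_iI(U_i;\mathbf Y,V^{i-1},V_{i+1}^n,U_{i+1}^n|V_i)\ge\sum_iI(U_i;W_i|V_i)=nI_P(U;W|V).$$
Hence $n\big(c-I_P(U;W|V)\big)\ge\mathsf D_n$. Both terms in (1) are therefore at least $(\mathsf D_n-\Delta_n)/n$ for this $W$. ∎

### B. Proof of Theorem 1

**Achievability.** The scheme uses threshold list decoding in the manner of Forney [20], with no explicit binning, as in [21]. Suppose that a random input $\mathbf X$ and a set $\mathcal B$ of input–output pairs satisfy
$$\Pr\{(\mathbf X,\mathbf Y)\notin\mathcal B\}\le\epsilon_n,\qquad\Pr\{(\mathbf X,\mathbf y)\in\mathcal B\}\le e^{-nr}\ \text{ for every }\mathbf y, \tag{8}$$
where $\mathbf Y$ is the output for $\mathbf X$.

Take $J$ and $\mathcal L$ from Lemma 1, and draw codewords $\mathbf X(0),\dots,\mathbf X(N)$ as independent copies of $\mathbf X$. The observer sends $\mathbf X(J)$. The decision maker accepts $H_0$ if $(\mathbf X(j),\mathbf Y)\in\mathcal B$ for some $j\in\mathcal L(\mathbf V)$.

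Given $J$, a codeword with $j\ne J$ is independent of $(\mathbf U,\mathbf V,\mathbf Y)$. By Lemma 1, the error probabilities averaged over the codebook satisfy
$$\alpha_n\le e^{-n\nu}+\epsilon_n,\qquad\beta_n\le e^{-n(E_{\rm H}(W)-\eta)}+e^{-n(D_V+r-I_P(U;W|V)-2\eta)}. \tag{9}$$
By Markov's inequality, some codebook meets both bounds up to a factor of 3.

For $r<C(\Gamma)$, let $\mathbf X$ be i.i.d. with a capacity-achieving law. Let $\mathcal B$ consist of the pairs with $\Gamma(\mathbf y|\mathbf x)\ge e^{nr}P_Y^{\otimes n}(\mathbf y)>0$. Then (8) holds with $\epsilon_n$ exponentially small. Letting $\eta\downarrow0$ and $r\uparrow C(\Gamma)$, and optimizing over $W$, proves the first inequality in (2). The second inequality is immediate.

**Converse.** Apply Lemma 2 with $\pi_{UV}=P_VQ_{U|V}$, for which $D(\pi_{UV}\|Q_{UV})=D_V$. It gives $\mathsf D_n+\mathsf I_n\le n\big(D_V+c(\hat\Gamma,\Gamma)\big)$. By convexity, $\Delta_n\le nd(\hat\Gamma,\Gamma)$. Lemma 3 now yields
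$$\tfrac1n\mathsf D_n\le d(\hat\Gamma,\Gamma)+\Phi\big(D_V+c(\hat\Gamma,\Gamma)\big). \tag{10}$$
With $\hat\Gamma=\Gamma$, (5) and (10) prove the last inequality in (2).

For (3), put $s:=D(\hat P_{UV}\|P_{UV})+d(\hat\Gamma,\Gamma)$, and consider codes whose type I exponent exceeds $s$. Run them with source $\hat P$ and channel $\hat\Gamma$. The log-likelihood ratio of this law to the law under $H_0$ is
$$\sum_i\log\frac{\hat P_{UV}(U_i,V_i)}{P_{UV}(U_i,V_i)}+\sum_i\log\frac{\hat\Gamma(Y_i|X_i)}{\Gamma(Y_i|X_i)} .$$
The first sum has bounded i.i.d. terms. Given $\mathbf X$, the second has bounded independent terms with means at most $d(\hat\Gamma,\Gamma)$. By Chebyshev's inequality, the total exceeds $n(s+\eta)$ with vanishing probability.

The rejection probability under the new law therefore satisfies $\hat\alpha_n\le e^{n(s+\eta)}\alpha_n+o(1)$, which tends to zero for small $\eta$. Now apply (5) and (10) to the test $(\hat P,Q)$. Since $s<\kappa_\alpha$ is strict, the bound extends to the closure in Definition 1. ∎

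### C. Proof of Theorem 2

Write $\delta=\delta_m$. Revealing whether the input was passed changes the mutual information by at most $h_{\rm b}(\delta)$, so
$$\delta\log m-h_{\rm b}(\delta)\le C\le\delta\log m .$$
It follows that $\delta\to0$, and then that $\delta\log m\to C$.

For $\ell\in[0,1]$, let $\hat\Gamma^\ell$ be the $m$-ary channel with pass probability $\ell\delta$. By convexity, the divergence of $\hat\Gamma^\ell_x$ from the uniform law is at most $\ell\delta\log m$. Since $\Gamma^{(m)}(y|x')\ge(1-\delta)/m$,
$$c(\hat\Gamma^\ell,\Gamma^{(m)})\le\ell\delta\log m-\log(1-\delta)\longrightarrow\ell C. \tag{11}$$
Let $\psi(\ell):=1-\ell+\ell\log\ell$, which decreases strictly from 1 to 0 on $[0,1]$. By data processing,
$$d(\hat\Gamma^\ell,\Gamma^{(m)})\le d_{\rm b}(\ell\delta\|\delta)=\delta\psi(\ell)+O(\delta^2). \tag{12}$$

**Part (i).** With $\ell=1$, (11) gives $\limsup_m C_1(\Gamma^{(m)})\le C$. The claim follows from (2) and the continuity and monotonicity of $\Phi$.

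**Part (ii).** Take $\ell\in(\lambda,1)$. By (12), $d(\hat\Gamma^\ell,\Gamma^{(m)})<a\delta$ for large $m$. Using (3) with $\hat P=P$, and then (11),
$$\limsup_m\kappa(a\delta_m;\Gamma^{(m)})\le\Phi(D_V+\ell C).$$

Now take $\ell\in(0,\lambda)$, and fix $W$, $\eta$ and $\tau$ in Lemma 1. The resulting $\nu$ does not depend on $m$. Let $\mathbf X$ be uniform, and let $\mathcal B$ consist of the pairs that agree in at least $\ell\delta n$ positions. For large $m$ we have $\ell\delta>1/m$, and the Chernoff bound gives (8) with
$$\epsilon_n=e^{-nd_{\rm b}(\ell\delta\|\delta)},\qquad r=d_{\rm b}(\ell\delta\|1/m)\ge\ell\delta\log m-h_{\rm b}(\ell\delta)\longrightarrow\ell C .$$
Both $\nu$ and $d_{\rm b}(\ell\delta\|\delta)$ exceed $a\delta$ for large $m$. Apply (9), let $\eta\downarrow0$, and optimize over $W$. This gives
$$\liminf_m\kappa(a\delta_m;\Gamma^{(m)})\ge\Phi(D_V+\ell C).$$
Let $\ell\to\lambda$ in both bounds.

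**Part (iii).** Hoeffding's test [22] on $\mathbf V$ alone attains the stated minimum over any channel. Conversely, let $D(\hat P_V\|P_V)<\kappa_\alpha$. Apply (3) with $\hat P_{UV}=\hat P_VP_{U|V}$ and $\hat\Gamma=\hat\Gamma^0$. By (11), (12) and $\hat\Phi(c)\le c$,
$$\limsup_m\kappa(\kappa_\alpha;\Gamma^{(m)})\le D(\hat P_V\|Q_V).$$
Mixing $\hat P_V$ with a small amount of $P_V$ extends this to $D(\hat P_V\|P_V)=\kappa_\alpha$. ∎

### D. Proof of Corollary 1

Write $D:=D(P_{UV}\|Q_{UV})$, and note that $C^\star=H_P(U|V)+D-D_V$. No channel gives an exponent above $D$. By Theorem 2, it suffices to show that $\Phi(D_V+C)=D$ if and only if $C\ge C^\star$. If $C\ge C^\star$, the choice $W=U$ gives $\Phi(D_V+C)=D$.

Conversely, suppose that $\Phi(D_V+C)=D$, and let $W$ attain the supremum in (1). The law $P_{UVW}$ is feasible in the definition of $E_{\rm H}(W)$ and has value $D$, so it is a minimizer.

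Suppose that $P_{UW}(u,w)$ and $P_{UW}(u',w)$ are both positive for some $u\ne u'$. For any $v\ne v'$, add $\epsilon$ to the masses at $(u,v,w)$ and $(u',v',w)$, and subtract $\epsilon$ at $(u,v',w)$ and $(u',v,w)$. This preserves the constraints for small $\epsilon$ of either sign, so the derivative of the objective at $\epsilon=0$ vanishes. For all $v,v'$, this says that rows $u$ and $u'$ of $P_{UV}/Q_{UV}$ are proportional, which contradicts regularity.

Hence $W$ determines $U$, and $I_P(U;W|V)=H_P(U|V)$. The second term in (1) then gives $D_V+C-H_P(U|V)\ge D$, that is, $C\ge C^\star$. ∎

### E. Proof of Theorem 3

**Converse.** Given the input, the outputs are independent with laws $\mathcal{CN}(0,1+|x_j|^2)$. With $a=|x|^2$ and $a'=|x'|^2$,
$$\begin{aligned}
D(\Gamma_x\|\Gamma_{x'})&=\frac{a-a'}{1+a'}+\log\frac{1+a'}{1+a}\\
&\le a-\log(1+a)+\log(1+a')-\frac{a'}{1+a'} .
\end{aligned}\tag{13}$$
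We apply Lemma 2 twice, with $\hat\Gamma=\Gamma$.

First take $\pi_{UV}=P_VQ_{U|V}$. The right side of (13) is at most $a+\gamma a'$, and both $\mathbf X$ and $\mathbf X'$ obey the energy constraint. So
$$\mathsf D_n+\mathsf I_n\le n(D_V+C+\gamma C).$$

Next, if $E_0<\infty$, take $\pi_{UV}$ to be the minimizer defining $E_0$. Then $\mathbf U'$ has the same law as $\mathbf U$, so $\mathbf X'$ has the same law as $\mathbf X$. The two logarithms in (13) cancel in expectation, and
$$\mathsf D_n+\mathsf I_n\le n(E_0+C).$$
Lemma 3, with $\Delta_n=0$, and (5) complete the converse.

**Achievability.** We use orthogonal signalling with strong pulses [17]. Take $J$ and $\mathcal L$ from Lemma 1. Let $a_0$ attain the maximum defining $\gamma$, let $\eta<a_0$, and let $A$ be a large constant.

Assign disjoint blocks of channel uses to the indices. Index $0$ gets $\lfloor nC/a_0\rfloor$ uses, and each index $j\ge1$ gets $\lfloor nC/A\rfloor$ uses. The observer transmits only in block $J$, with energy $a_0$ per use if $J=0$ and energy $A$ per use otherwise.

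Let $S_j$ be the average of $|Y|^2$ over block $j$. The decision maker accepts $H_0$ if $S_0\le1+\eta$ and $S_j\ge A$ for some $j\in\mathcal L(\mathbf V)$. By Lemma 1(a) and the law of large numbers, $\alpha_n\to0$.

Given $J$, the $S_j$ are independent averages of exponential variables. For $j\ne J$ with $j\ge1$, the Chernoff bound gives
$$\Pr\{S_j\ge A\}\le e^{-\lfloor nC/A\rfloor(A-1-\log A)}\le e^{-n(C-\eta)}$$
when $A$ and $n$ are large. Given $J=0$, it gives, with $s=(1+\eta)/(1+a_0)$,
$$\Pr\{S_0\le1+\eta\}\le e^{-\lfloor nC/a_0\rfloor(s-1-\log s)}\le e^{-n(\gamma C-O(\eta))}.$$

Under $H_1$, acceptance requires either $J\in\mathcal L(\mathbf V)$ or a listed index $j\ne J$ with $S_j\ge A$. In the second case we separate $J\ne0$ from $J=0$. Lemma 1(b)–(d) gives
$$\beta_n\le e^{-n(E_{\rm H}(W)-\eta)}+e^{-n(C-I_P(U;W|V)-2\eta)}\Big(e^{-n(E_0-\eta)}+e^{-n(D_V+\gamma C-O(\eta))}\Big).$$
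Let $\eta\downarrow0$ and optimize over $W$. ∎

### F. Proof of Theorem 4

**Part (i), sufficiency.** Apply (4) with $k=n$ and $M=\mathbf Y$, taking $\hat\Gamma=\Gamma$. Since $\mathbf Y-\mathbf U-\mathbf V$ is a Markov chain,
$$\mathsf D_n+\mathsf I_n\le nD_V+I(\mathbf Y;\mathbf V)+I(\mathbf U;\mathbf Y|\mathbf V)=nD_V+I(\mathbf U;\mathbf Y)\le n\big(D_V+C(\Gamma)\big).$$
Lemma 3 and (5) give $\kappa_{\rm se}(\Gamma)\le\Phi(D_V+C(\Gamma))$, which matches (2).

**Part (i), necessity.** Suppose that the test is regular and that (4) fails for some $k$ and $M$, with the left side exceeding the right by $\sigma>0$. Write $D:=D(P_{UV}\|Q_{UV})$. We show that a channel with capacity below $C^\star$ attains $D$. The scheme has two stages, as does the improvement on binning in [9].

Treat $(\bar U,\bar V)=(U^k,V^k)$ as one symbol. Apply Lemma 1, with $W=M$, to $n'=\lfloor n/k\rfloor$ such symbols. By data processing,
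$$kD\ge E_{\rm H}(M)\ge D(P_{\bar VM}\|Q_{\bar VM})=kD_V+I_P(M;\bar V)+\sigma. \tag{14}$$
The observer's message consists of $J$ and a random bin index of its whole source sequence. The bin rate per symbol $\bar U$ is
$$R:=H_P(\bar U|\bar V,M)+kD-kD_V-I_P(M;\bar V)-\sigma\ \ge0 .$$
The decision maker accepts $H_0$ if $J\in\mathcal L(\mathbf V)$ and the bin contains a sequence $\mathbf u'$ for which $(\mathbf u',\mathbf V,\mathbf w(J))$ is $\tau$-typical. By Lemma 1(a), $\alpha_n\to0$.

Under $H_1$, acceptance can occur in two ways. For small $\tau$, they are bounded as follows.

- If $\mathbf u'$ is the true sequence, then the source pair is typical for $P$. This has probability at most $e^{-n'(kD-\eta)}$.
- Otherwise $J\in\mathcal L(\mathbf V)$, and one of at most $e^{n'(H_P(\bar U|\bar V,M)+\eta)}$ other sequences falls in the bin. By Lemma 1(c) and (14), this has probability at most $e^{-n'(kD-2\eta)}$ on average over the binning.

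The message rate per symbol $\bar U$ is
$$I_P(\bar U;M)+\eta+R=kH_P(U|V)+k(D-D_V)-\sigma+\eta=kC^\star-\sigma+\eta .$$

Choose $C$ with $C^\star-\sigma/k<C<C^\star$, and send the message over an erasure channel of capacity $C$ using a random code. The decision maker rejects $H_0$ unless exactly one codeword matches the unerased symbols. It never uses a wrong message, and for small $\eta$ it rejects for this reason with vanishing probability. Fixing a good binning and code, and letting $\eta\downarrow0$, shows that this channel has Stein exponent $D$. By Corollary 1, another channel of capacity $C$ has a smaller exponent.

**Part (ii).** The hypothesis gives
$$Q_{M|V^k}(m|v^k)=\sum_{z^k}P_{Z|V}^{\otimes k}(z^k|v^k)\,P_{M|Z^k}(m|z^k).$$
Under $P$, the chain $M-V^k-Z^k$ is Markov. Jensen's inequality therefore gives
$$\mathbb E_P[-\log Q_{M|V^k}(M|V^k)]\le H_P(M|Z^k)\le H_P(M).$$
Subtracting $H_P(M|V^k)$ yields (4).

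**Part (iii).** For a function $f$ on $\mathcal U^k$, let $\mathsf Pf$ and $\mathsf Qf$ be its conditional expectations given $V^k$ under $P$ and $Q$. All expectations below are with respect to $P_V^{\otimes k}$.

For real $f$, let $M\in\{\pm1\}$ have conditional mean $\epsilon f(U^k)$. Expanding (4) to second order in $\epsilon$ gives
$$\mathbb E(\mathsf Pf-\mathsf Qf)^2\le\operatorname{Var}(\mathsf Pf)\le\mathbb E(\mathsf Pf)^2 .$$
Applying this to real and imaginary parts, we obtain for complex $f$
$$\mathbb E|\mathsf Qf|^2\le2\operatorname{Re}\mathbb E\big[\mathsf Pf\,\overline{\mathsf Qf}\big].$$

Take $f(u^k)=\prod_i\phi(u_i)$ for a complex function $\phi$ on $\mathcal U$. Put $s=\mathbb E|\mathsf Q\phi|^2$ and $z=\mathbb E[\mathsf P\phi\,\overline{\mathsf Q\phi}]$. Then
$$0\le s^k\le2\operatorname{Re}z^k\quad\text{for every }k.$$
A complex number whose powers all have nonnegative real part is real and nonnegative. Taking $k$th roots then gives $z\ge s$. Thus
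$$z-s=\sum_{u,u'}\phi(u)G(u,u')\overline{\phi(u')}$$
is real and nonnegative for every $\phi$. Hence $G$ is symmetric and positive semidefinite. ∎

### G. Proof of Corollary 2

For sufficiency, let $Z$ equal $V$ with probability $t$ and an erasure symbol otherwise. Then apply Theorem 4(i) and (ii).

For necessity, $G$ is symmetric and positive semidefinite by Theorem 4(i) and (iii). Its column sums vanish, so its row sums vanish too. This says that $\sum_vP_V(v)Q_{U|V}(\cdot|v)=P_U$.

Let $\xi$ be a function on $\mathcal V$ with mean 0 and variance 1 under $P_V$. Since $|\mathcal V|=2$, there are vectors $\mathbf p$ and $\mathbf q$ such that
$$P_{U|V}(\cdot|v)=P_U+\xi(v)\mathbf p,\qquad Q_{U|V}(\cdot|v)=P_U+\xi(v)\mathbf q .$$
Then $G=(\mathbf p-\mathbf q)\mathbf q^{\mathsf T}$. This is symmetric and positive semidefinite only if $\mathbf q=0$ or $\mathbf p-\mathbf q$ is a nonnegative multiple of $\mathbf q$. In both cases $\mathbf q=t\mathbf p$ for some $t\in[0,1]$. ∎

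## V. Conclusion

The Stein exponent that capacity alone guarantees has a single-letter formula. The same function gives the exact exponent over the wideband noncoherent Rayleigh fading channel. Among regular tests, capacity determines the exponent exactly for those that no description makes easier than TAI.

Two questions remain open here. One is whether condition (4) has a single-letter form when $|\mathcal V|\ge3$. The other is the exact exponent over a fixed DMC when (4) fails, for instance for TAD over the binary symmetric channel.

## Appendix A: Properties of $\Phi$

Suppose that $P_{UV}\not\ll Q_{UV}$. Let $W$ equal $U$ with probability $\epsilon$ and an erasure symbol otherwise. Then $E_{\rm H}(W)=\infty$ and $I_P(U;W|V)\le\epsilon\log|\mathcal U|$. Hence $\Phi(c)=c$, and $|\mathcal U|+1$ symbols suffice.

Now suppose that $P_{UV}\ll Q_{UV}$, and discard the symbols with $P_U(u)=0$. The function $e$ in (6) is then finite. The quantities $P_U$, $E_{\rm H}(W)$ and $H_P(U|V,W)$ are averages over $w$ of functions of $P_{U|W=w}$. Together they have $|\mathcal U|+1$ real coordinates, so Carathéodory's theorem gives $|\mathcal W|\le|\mathcal U|+2$.

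The function $e$ is convex, by the joint convexity of divergence. A finite convex function on a simplex is upper semicontinuous [23, Theorem 10.2]. So the objective in (1) is upper semicontinuous on a compact set, and the supremum is attained.

## Appendix B: Proof of Lemma 1

Draw $N=\lceil e^{n(I_P(U;W)+\eta/3)}\rceil$ words independently from $P_W^{\otimes n}$. Let $J(\mathbf u)$ be the first $j$ for which $(\mathbf u,\mathbf w(j))$ is $\tau/2$-typical, and let $J(\mathbf u)=0$ if there is none. Let $\mathcal L_0(\mathbf v)$ be the set of $j$ for which $(\mathbf v,\mathbf w(j))$ is $\tau$-typical. Put $\mathcal L(\mathbf v)=\mathcal L_0(\mathbf v)$ if this set obeys the bound in (b), and $\mathcal L(\mathbf v)=\emptyset$ otherwise. Then (b) holds.

For (a), take $\tau$ small and average over the words. Under $H_0$, each of the following failures has exponentially small probability.

- The event $J=0$, by the covering lemma [15].
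- The event that $J\ne0$ and $(\mathbf U,\mathbf V,\mathbf w(J))$ is not $\tau$-typical. This follows from Hoeffding's inequality, since given $\mathbf U$ and the words, $\mathbf V$ has law $P_{V|U}^{\otimes n}(\cdot|\mathbf U)$.
- The event $\mathcal L(\mathbf V)\ne\mathcal L_0(\mathbf V)$. For every $\mathbf v$,
$$\mathbb E|\mathcal L_0(\mathbf v)|\le Ne^{-n(I_P(V;W)-\eta/3)}\le2e^{n(I_P(U;W|V)+2\eta/3)},$$
so Markov's inequality bounds its probability by $2e^{-n\eta/3}$.

Some choice of the words therefore satisfies (a).

Parts (c) and (d) hold for every choice of the words. Under $H_1$, the probability that $J\ne0$ and $(\mathbf U,\mathbf V,\mathbf w(J))$ has a given type $\pi$ is at most
$$\exp\big\{-n\big[D(\pi_U\|Q_U)+D(\pi_{V|UW}\|Q_{V|U}|\pi_{UW})\big]\big\}.$$
The bracket equals $D(\pi_{UV}\|Q_{UV})+I_\pi(V;W|U)$, which is lower semicontinuous in $\pi$. The event $J\in\mathcal L(\mathbf V)$ forces $\pi_{UW}$ and $\pi_{VW}$ to be $\tau$-close to $P_{UW}$ and $P_{VW}$. By compactness, the minimum of the bracket over such $\pi$ tends to $E_{\rm H}(W)$ as $\tau\downarrow0$. There are polynomially many types, so (c) follows.

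Finally, $\mathcal L(\mathbf V)\ne\emptyset$ forces $\mathbf V$ to be typical for $P_V$, and $J\ne0$ forces $\mathbf U$ to be typical for $P_U$. The same argument, applied to the types of $\mathbf V$ and of $(\mathbf U,\mathbf V)$, gives (d). ∎
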